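# A COMPARISON THEOREM FOR EMPIRICAL PROCESSES OF SPACINGS AND NEAREST NEIGHBOURS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider an i.i.d. sample in $R^d$ without tied distances. We show that the expected supremum of the empirical process of its $k$-nearest-neighbour tuples, or of its overlapping $k$-spacings when $d=1$, is at most a constant times that for independent variables with the same law. The constant depends only on $d$ and $k$, and the index class is any countable class of integrable functions. Hence, under an absolutely continuous null hypothesis and in every dimension, the spacings process satisfies the uniform CLT over every countable class that is Donsker for the limiting gamma law. For simple spacings on the line, the converse holds modulo affine functions. The CLT extends to Donsker classes of the limit law under alternatives with likelihood ratio bounded away from zero and infinity, and to bounded VC classes under all alternatives dominated by the null. In each case a half-sample bootstrap with no tuning parameter is consistent in probability.

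## 1. INTRODUCTION AND PRELIMINARIES

Let $X_1,X_2,\ldots$ be i.i.d. with law $P$ on $R^d$. Many tests of fit are built from the gaps between neighbouring observations. These gaps are dependent, so the theory of empirical processes does not apply to them directly. We ask how much of that theory remains true for them.

Two kinds of gap will be treated together.

* *Balls.* $B(x,y)$ is the closed Euclidean ball with centre $x$ and radius $|y-x|$.
* *Arcs* ($d=1$). $B(x,y)=[x,y]$ if $x\le y$, and $B(x,y)=[x,\infty)\cup(-\infty,y]$ otherwise.

In both cases the sets $B(x,y)$ are nested for fixed $x$. We assume throughout that there are no ties:
$$B(X_1,X_2)\ne B(X_1,X_3)\quad\text{a.s.}\tag{1.1}$$
This holds if $P$ has a density, and for every continuous law on the line.

Fix $k\ge1$, put $r=k+1$, and let $n>r$. For $i\le n$, order the other $n-1$ observations by inclusion of the sets $B(X_i,X_j)$. Let $Y_i\in(R^d)^r$ consist of $X_i$ followed by the first $k$ of them, and let $M_n$ be the common law of the $Y_i$. For $y=(y_0,\ldots,y_k)$ write $B(y)=B(y_0,y_k)$, and call $B(Y_i)$ the *cell* of $X_i$. The cells are the $k$th nearest-neighbour balls in the first case, and the overlapping $k$-spacings, closed up cyclically, in the second.

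All classes of functions are assumed countable. As usual, this covers classes such as the half-lines, whose suprema reduce to countable ones. Write $\|\cdot\|_{\mathcal F}$ for the supremum of absolute values over $\mathcal F$. For a probability measure $\mu$, put
$$S_n(\mu,\mathcal F)=E\Big\|\sum_{i=1}^n\big(f(\xi_i)-\mu f\big)\Big\|_{\mathcal F},\qquad \xi_1,\xi_2,\ldots\ \text{i.i.d. with law }\mu .\tag{1.2}$$
Our main result is that, for every $P$ satisfying (1.1), every $n>r$ and every $\mathcal F\subset L^1(M_n)$,
$$E\Big\|\sum_{i=1}^n\big(f(Y_i)-M_nf\big)\Big\|_{\mathcal F}\le C(d,k)\,S_n(M_n,\mathcal F).\tag{1.3}$$
Thus any bound on the expected supremum of an i.i.d. empirical process, however it was obtained, carries over to spacings and nearest neighbours.

For uniform spacings, the CLT for a single function goes back to (Le Cam, 1958). For their empirical distribution function, see (Pyke, 1965; Shorack, 1972; Rao and Sethuraman, 1975). Our starting point is (Jammalamadaka and Qin, 1995), where the process is indexed by functions. That paper uses the representation of uniform spacings by normalized exponentials. It imposes entropy and weighted envelope conditions on a class of dilates $f(c\,\cdot)$, and its CLT also requires continuity.

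No such representation is available in higher dimensions. Bickel and Breiman (1983) obtained the functional CLT for the distribution function of nearest-neighbour volumes under regularity conditions on the density; see also (Zhou and Jammalamadaka, 1993). Baryshnikov *et al.* (2009) proved finite-dimensional CLTs for continuous functions of generalized spacings, with densities bounded away from zero and infinity on a compact convex set. Chatterjee (2008) gave a normal approximation for a single nearest-neighbour statistic under (1.1). The process of (Portier, 2021) is a different object, formed from the neighbours of one fixed point. We know of no earlier inequality of the form (1.3), and of no CLT for these processes over general Donsker classes.

Section 2 proves (1.3), together with a version for all increasing convex moments. The new ingredients are a Bernstein inequality whose variance term is that of independent variables, and a bound on factorial moments. Two theorems on suprema, from (Talagrand, 2021) and (Park and Pham, 2024), turn these into a statement about arbitrary classes. Section 3 derives laws of large numbers and CLTs for absolutely continuous $P$. Section 4 treats the bootstrap.

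Below, $L$ denotes universal constants, $C$ and $c$ denote positive constants not depending on $n$, and $(n)_m=n(n-1)\cdots(n-m+1)$.

## 2. COMPARISON WITH INDEPENDENT VARIABLES

The only geometry needed here is the following Besicovitch-type fact, known from the study of sphere-of-influence graphs (Guibas *et al.*, 1994).

**LEMMA 1.** *There is $\beta=\beta(d,k)$ such that the cells of any finite sample without ties can be coloured with $\beta$ colours, cells of the same colour being disjoint. In particular, no point of $R^d$ lies in more than $\beta$ cells.*

*Proof.* An arc meets at most $2k$ others, so $2k+1$ colours suffice for arcs.

For balls, fix a cell of radius $\rho$ and take its centre as the origin. Consider the cells that meet it and have centre $x$ and radius $\rho_x\ge\rho$. They satisfy $|x|\le\rho_x+\rho$. Divide $\{|x|\le2\rho\}$ into pieces of diameter at most $\rho$. Divide $\{|x|>2\rho\}$ into sectors within which the directions $x/|x|$ differ by at most $1/2$. The total number $c_d$ of pieces and sectors depends only on $d$.

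Among the centres considered in one piece or sector, let $x$ have the largest norm. Every other such centre $y$ lies in the cell of $x$. This is clear for a piece, and in a sector
$$|x-y|\le(|x|-|y|)+|y|/2\le|x|-\rho\le\rho_x .$$
A cell contains exactly $r$ sample points, so at most $rc_d$ cells were considered, including the fixed one. Now colour greedily in order of decreasing radius. ∎

Let $I$ range over ordered $r$-tuples of distinct indices in $\{1,\ldots,n\}$. Let $O$ be the set of $y$ for which $B(y_0,y_1),\ldots,B(y_0,y_k)$ are strictly increasing. Put
$$u(y)=P(B(y)),\quad B_I=B(X_I),\quad u_I=u(X_I),\quad a_I=1_O(X_I)\prod_{j\notin I}1\{X_j\notin B_I\}.$$
Then $\sum_i f(Y_i)=\sum_I a_If(X_I)$ a.s., and therefore
$$nM_n(dy)=(n)_r\,1_O(y)\,(1-u(y))^{n-r}\,P^r(dy).\tag{2.1}$$

A cell is destroyed by a new observation with probability $u_I$. For this reason a direct use of the Efron–Stein inequality bounds the variance of $\sum h(Y_i)$ only by a multiple of $nM_n[(1+nu)h^2]$. The next lemma removes the factor $1+nu$, which is essential for (1.3). Its last step uses the idea of a self-bounding conditional variance; compare (Boucheron *et al.*, 2003).

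**LEMMA 2** (Bernstein inequality). *There is $C_1=C_1(d,k)$ such that, for every bounded measurable $h$,*
$$\log E\exp\Big\{\theta\sum_{i=1}^n\big(h(Y_i)-M_nh\big)\Big\}\le C_1\theta^2\,nM_nh^2,\qquad|\theta|\le\frac1{C_1\|h\|_\infty}.\tag{2.2}$$
*Moreover, for every $h\in L^2(M_n)$,*
$$\operatorname{Var}\sum_{i=1}^nh(Y_i)\le C_1\,nM_nh^2.\tag{2.3}$$

*Proof.* Assume $|h|\le1$. Write $h_I=h(X_I)$, and let $E_j$ denote conditional expectation given $X_1,\ldots,X_j$. For arbitrary nonrandom measurable functions $c_j(I,y)$ with $|c_j|\le1$, define
$$T_j=\sum_Ic_j(I,X_I)\,h_Ia_I,\qquad D_j=(E_j-E_{j-1})T_j .$$
Put $q_j=\lfloor(n-j)/(r+1)\rfloor$ and
$$\omega_j(I)=1\{j\in I\}+u_I(1-u_I)^{q_j},\qquad\Lambda=\sum_{j=1}^nE_{j-1}\sum_Ih_I^2a_I\,\omega_j(I).$$
Each value of $q_j$ occurs at most $r+1$ times. Summing a geometric series gives
$$\sum_j\omega_j(I)\le b:=2r+1,\qquad E\Lambda\le b\,nM_nh^2.\tag{2.4}$$

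*Step 1.* We show that, with $K=8(r+1)\beta$ and for every choice of the $c_j$,
$$|D_j|\le4\beta,\qquad\sum_jE_{j-1}D_j^2\le K\Lambda .\tag{2.5}$$
Let $T_j'$ be obtained from $T_j$ by replacing $X_j$ with an independent copy $X'$. Then $D_j=E_j(T_j-T_j')$. Set
$$U=\sum_{I\ni j}|h_I|a_I,\qquad V(z)=\sum_I|h_I|a_I1\{z\in B_I\}.$$
Both are at most $\beta$, by Lemma 1. If $j\notin I$, the replacement can change $a_I$ from $1$ to $0$ only when $X'\in B_I$. Hence $|T_j-T_j'|$ is at most $U+V(X')$ plus the same quantity with $X_j$ and $X'$ interchanged. This gives $|D_j|\le4\beta$.

Now integrate out $X_{j+1},\ldots,X_n$, apply Jensen's inequality in $X'$, and use the symmetry between $X_j$ and $X'$. We obtain
$$E_{j-1}D_j^2\le8E_{j-1}U^2+8E_{j-1}\int\big(E_jV(z)\big)^2P(dz).\tag{2.6}$$
For the first term, $U^2\le\beta\sum_{I\ni j}h_I^2a_I$. For the second, we claim that
$$E_j\sum_Ia_I1\{z\in B_I\}(1-u_I)^{-q_j}\le(r+1)\beta .\tag{2.7}$$
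Here terms with $a_I=0$ are omitted, and the others have $u_I<1$ a.s.

To prove (2.7), choose $r+1$ disjoint subsets of $\{j+1,\ldots,n\}$, each of size $q_j$. Every $I$ misses at least one of them. Let $J$ be one of these subsets. If $I\cap J=\emptyset$, then
$$a_I=a_I^{-J}\prod_{l\in J}1\{X_l\notin B_I\},$$
where $a_I^{-J}$ is computed from the sample with $J$ deleted. Integrating over $(X_l)_{l\in J}$ cancels the factor $(1-u_I)^{-q_j}$. What remains is at most $\sum_{I\cap J=\emptyset}a_I^{-J}1\{z\in B_I\}$, which is at most $\beta$ by Lemma 1 for the smaller sample. Summing over $J$ proves (2.7).

By (2.7) and the Cauchy–Schwarz inequality,
$$\big(E_jV(z)\big)^2\le(r+1)\beta\,E_j\sum_Ih_I^2a_I1\{z\in B_I\}(1-u_I)^{q_j}.$$
Integration in $z$ replaces the indicator by $u_I$. Inserting the result in (2.6) proves (2.5).

*Step 2.* Since $e^x\le1+x+x^2$ for $|x|\le1$, the usual exponential supermartingale and (2.5) give
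$$E\exp\Big\{\theta\sum_jD_j-K\theta^2\Lambda\Big\}\le1,\qquad|\theta|\le1/(4\beta).\tag{2.8}$$
The variable $\Lambda$ can itself be written as a sum of such differences. Indeed, telescoping and interchanging sums,
$$\Lambda-E\Lambda=\sum_{l=1}^n(E_l-E_{l-1})\sum_Ih_I^2a_I\sum_{j>l}\omega_j(I).$$
The right side is $b\sum_lD_l$ for the choice $c_l=b^{-1}h_I\sum_{j>l}\omega_j(I)$, which is admissible by (2.4). Apply (2.8) to this choice with $\theta=2bt$, where $0\le t\le1/(4Kb^2)$. Since $2t-4Kb^2t^2\ge t$, we get
$$Ee^{t\Lambda}\le e^{2tE\Lambda}.\tag{2.9}$$

Finally take $c_j\equiv1$, so that $D=\sum_jD_j$ is the centred sum in (2.2). For $|\theta|\le1/(4Kb)$, (2.8) and (2.9) yield
$$Ee^{\theta D}\le\big(Ee^{2\theta D-4K\theta^2\Lambda}\big)^{1/2}\big(Ee^{4K\theta^2\Lambda}\big)^{1/2}\le e^{4K\theta^2E\Lambda}.$$
This proves (2.2) with $C_1=4Kb$. Inequality (2.3) follows from (2.4) and (2.5) for bounded $h$, and by truncation in general. ∎

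The next notion is adapted from (Talagrand, 2010). Let $\lambda$ be a finite measure and $J$ a random set of indices. Call a family $(\eta_i)_{i\in J}$ of random elements *$\lambda$-spread* if, for all $m$ and all measurable $F_1,\ldots,F_m$,
$$E\,\#\{(i_1,\ldots,i_m)\text{ distinct in }J:\ \eta_{i_l}\in F_l\text{ for all }l\}\le\prod_{l=1}^m\lambda(F_l).\tag{2.10}$$

**LEMMA 3.** *The family $Y_1,\ldots,Y_n$ can be measurably partitioned into $2\beta$ families, each of which is $4^rnM_n$-spread.*

*Proof.* Take the greedy colouring of Lemma 1. Each colour has at most one cell with $u>1/2$. Move that cell to a family of its own. A family with at most one member satisfies (2.10), since only $m=1$ needs checking.

In each of the other families, $m$ distinct members have disjoint cells, and hence disjoint index tuples. So the left side of (2.10) vanishes if $mr>n$. Otherwise it is at most
$$(n)_{mr}\int\Big(1-\sum_lu(y^l)\Big)^{n-mr}\prod_lP^r(dy^l),$$
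where the integral is over $y^l\in F_l\cap O$ with disjoint cells and $u_l:=u(y^l)\le1/2$. On this set $\sum u_l\le1$ and $1-u_l\ge4^{-u_l}$. Therefore
$$\Big(1-\sum_lu_l\Big)^{n-mr}\le\prod_l(1-u_l)^{n-mr}\le4^{mr}\prod_l(1-u_l)^{n-r}.$$
The lemma follows from $(n)_{mr}\le(n)_r^m$ and (2.1). ∎

We now quote the two results on suprema. In the first, $\gamma_1$ and $\gamma_2$ are Talagrand's chaining functionals. Beyond the statement itself, we use only that they are homogeneous in the distance. Part (i) rests on the work of Bednorz and Martynek (2022).

**LEMMA 4** (Talagrand, 2021, Theorems 6.8.3 and 4.5.13).

(i) *Let $\mathcal F\subset L^2(\mu)$ consist of centred functions, and put $S=S_n(\mu,\mathcal F)$. There are classes $\mathcal F_1\ni0$ and $\mathcal F_2$ with $\mathcal F\subset\mathcal F_1+\mathcal F_2$ and*
$$\sqrt n\,\gamma_2(\mathcal F_1,L^2(\mu))+\gamma_1(\mathcal F_1,L^\infty)\le LS,\qquad E\sup_{f\in\mathcal F_2}\sum_{i=1}^n|f(\xi_i)|\le LS .$$

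(ii) *Suppose a centred process $(Z_t)_{t\in T}$ satisfies, for two distances $d_1,d_2$ and all $x>0$,*
$$\Pr(|Z_s-Z_t|\ge x)\le2\exp\big\{-\min\big(x^2/d_2(s,t)^2,\ x/d_1(s,t)\big)\big\}.$$
*Then $E\sup_{s,t}|Z_s-Z_t|\le L\big(\gamma_2(T,d_2)+\gamma_1(T,d_1)\big)$.*

**LEMMA 5** (Park and Pham, 2024, Theorem 1.2). *Let $\Omega$ be finite, and let $\Omega_p$ contain each of its points independently with probability $p\in(0,1)$. Let $\phi(A)=\sup_{t\in T}\sum_{i\in A}t_i$, where $T\subset[0,\infty)^\Omega$ is bounded and $\phi\not\equiv0$. Then there is a family $\mathcal K$ of subsets of $\Omega$, with $\sum_{A\in\mathcal K}p^{|A|}\le1/2$, such that every set on which $\phi\ge L\,E\phi(\Omega_p)$ contains a member of $\mathcal K$.*

**LEMMA 6.** *Let $\eta_1,\ldots,\eta_n$ be random elements whose laws have average $\mu$. Suppose that (2.2) and the conclusion of Lemma 3 hold with $\eta_i$ and $\mu$ in place of $Y_i$ and $M_n$. Then, for every $\mathcal F\subset L^1(\mu)$,*
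$$E\Big\|\sum_{i=1}^n\big(f(\eta_i)-\mu f\big)\Big\|_{\mathcal F}\le C_2\,S_n(\mu,\mathcal F),$$
*where $C_2$ depends only on $C_1$, $\beta$ and $r$.*

*Proof.* By monotone convergence we may take $\mathcal F$ finite. Both sides are then continuous under $L^1(\mu)$ approximation. So we may suppose that the functions are simple and centred, and hence that the space is finite, with every point of positive mass. Decompose $\mathcal F$ by Lemma 4(i).

By (2.2) and Chernoff's bound, Lemma 4(ii) applies on $\mathcal F_1$ with $d_2=2\sqrt{C_1n}\,\|\cdot\|_2$ and $d_1=2C_1\|\cdot\|_\infty$. Thus $\mathcal F_1$ contributes at most $CS$. By Jensen's inequality, $\sup_{\mathcal F_2}n\mu|f|\le LS$.

For a finite family of points, let $\phi$ be the supremum over $f\in\mathcal F_2$ of the sum of $|f|$ over the family. This functional is finite, monotone and subadditive, and we may assume that it is not zero. Put $\lambda=4^rn\mu$. It remains to show that every $\lambda$-spread subfamily satisfies
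$$E\phi\big((\eta_i)_{i\in J}\big)\le CS.\tag{2.11}$$

Give each point $s$ of the space $\lceil\lambda(s)/p\rceil$ slots, and let $\Omega$ be the set of all slots. Extend $\phi$ to subsets of $\Omega$ by counting each slot as a copy of its point. Send each $\eta_i$, $i\in J$, independently to a uniformly chosen slot of its value, and let $\Sigma$ be the set of occupied slots. By (2.10),
$$\Pr(A\subset\Sigma)\le p^{|A|}\quad\text{for all }A\subset\Omega .$$

The same bound holds for the union of independent copies $\Sigma_1,\ldots,\Sigma_m$ placed on disjoint copies of $\Omega$. Apply Lemma 5 on that union, with the weight vectors $(|f_1|,\ldots,|f_m|)$, $f_l\in\mathcal F_2$. A union bound over $\mathcal K$ gives
$$\Pr\Big\{\sum_{l=1}^m\phi(\Sigma_l)\ge Lm\,E\phi(\Omega_p)\Big\}\le\tfrac12 .$$
Letting $m\to\infty$, the law of large numbers shows that $E\phi(\Sigma)\le L\,E\phi(\Omega_p)$.

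Now let $p\to0$. The probability that two of the $\eta_i$ share a slot tends to zero, so $E\phi(\Sigma)$ tends to the left side of (2.11). The slot counts of $\Omega_p$ converge to independent Poisson variables and have bounded second moments. Hence $E\phi(\Omega_p)\to E\phi(\xi_1,\ldots,\xi_N)$, where $N$ is an independent Poisson variable with mean $4^rn$. By subadditivity, this limit is at most $E\lceil N/n\rceil\,LS\le(4^r+1)LS$. This proves (2.11). ∎

**THEOREM 1** (Comparison theorem). *Assume (1.1), and let $\mathcal F\subset L^1(M_n)$ be countable. Let $\xi_i$ be i.i.d. with law $M_n$, and let $N$ be an independent Poisson variable with mean $n$. Put*
$$Z=\Big\|\sum_{i=1}^n\big(f(Y_i)-M_nf\big)\Big\|_{\mathcal F},\qquad Z'=\Big\|\sum_{i=1}^N\big(f(\xi_i)-M_nf\big)\Big\|_{\mathcal F}.$$
*There is $C=C(d,k)$ such that*
$$EZ\le C\,S_n(M_n,\mathcal F)\tag{2.12}$$
*and, for every nondecreasing convex $\Phi:[0,\infty)\to[0,\infty)$,*
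$$E\Phi(Z)\le E\Phi(CZ').\tag{2.13}$$

*Proof.* Inequality (2.12) follows from Lemmas 2, 3 and 6.

For (2.13) we may take $\mathcal F$ finite. Take $m$ independent samples of size $n$, and label each tuple with the number $l$ of its sample. By independence, these $mn$ labelled tuples satisfy the hypotheses of Lemma 6 with the same constants. Their average law is the product of the uniform law on the labels and $M_n$. Apply Lemma 6 to the functions $1\{l=l_0\}(f-M_nf)$, where $l_0\le m$ and $f\in\mathcal F$.

The quantity (1.2) is nondecreasing in the sample size, and a Poisson variable with mean $mn$ is at least $mn$ with probability at least $1/2$. So Poissonizing the independent sample costs a factor of at most $2$. It also makes the $m$ labelled parts independent. Hence, for independent copies $Z_l$ and $Z_l'$,
$$E\max_{l\le m}Z_l\le2C_2\,E\max_{l\le m}Z_l',\qquad m\ge1 .$$

Let $Z^*$ be the decreasing rearrangement of $Z$ on $(0,1)$, and put $J_Z(t)=\int_0^tZ^*$. From $E\max_{l\le m}Z_l=\int_0^1Z^*(t)\,m(1-t)^{m-1}dt$ we get
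$$e^{-1}mJ_Z(1/m)\le E\max_{l\le m}Z_l\le mJ_Z(1/m),$$
and likewise for $Z'$. Given $t\in(0,1]$, take $m=\lfloor1/t\rfloor$. Then $t\le1/m\le2t$, and the concavity of $J_{Z'}$ gives $J_Z(t)\le4eC_2J_{Z'}(t)$. By the Hardy–Littlewood–Pólya characterization of the increasing convex order, this is (2.13). ∎

The proof is unchanged if each observation carries a mark, such as a response or a class label, which enters $f$ but does not affect the cells.

The constant must depend on $d$. To see this, fix $n$, take $k=1$, and let $P$ be spherically symmetric with radius uniform on $[1,2]$. As $d\to\infty$, the observation of smallest norm becomes the nearest neighbour of all the others with probability tending to one. Let $f(y_0,y_1)$ be the sign of the first coordinate of $y_1$. Then $EZ\ge n-2-o(1)$, whereas $S_n\le\sqrt n$.

Nor can (2.12) be reversed. For arcs, $\sum_iu(Y_i)=k$ is constant.

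## 3. SPACINGS PROCESSES INDEXED BY GLIVENKO–CANTELLI AND DONSKER CLASSES

From now on $P$ has a density $g$. Let $P_0$ be either a hypothesized probability law with density $g_0$, or Lebesgue measure, in which case $g_0=1$. Assume $P\ll P_0$ and put $\ell=g/g_0$. The normalized spacings are
$$W_i=nP_0(B(Y_i)).$$
For arcs and Lebesgue measure, $k$ of these are infinite, and we reset them to $0$. Define
$$\widehat Q_n=\frac1n\sum_{i=1}^n\delta_{(X_i,W_i)},\qquad Q_n=E\widehat Q_n,\qquad\nu_n=\sqrt n(\widehat Q_n-Q_n).\tag{3.1}$$
For arcs with $k=1$ and $P=P_0$, the $W_i$ listed in cyclic order from $X_1$ are distributed as the classical normalized spacings of $n-1$ uniform points.

Let $\Gamma$ be a gamma variable with shape $k$ and scale $1$, independent of $X\sim P$. Let $Q$ be the law of $(X,\Gamma/\ell(X))$. For a class $\mathcal F$ of functions $f(x,w)$ we single out two cases.

**(A)** $P=P_0$.

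**(B)** $\ell$ is bounded away from zero and infinity $P_0$-a.e., and the functions in $\mathcal F$ depend on $w$ only.

Neither case requires $g_0$ to be smooth, bounded or compactly supported.

**LEMMA 7.** *Always $Q_n\to Q$ in total variation. In case (A) there is an integer $\kappa$ such that $Q_n\le\kappa Q$ for all $n$, and*
$$|Q_nf-Qf|\le Cn^{-1}(\operatorname{Var}_Qf)^{1/2}.\tag{3.2}$$
*In case (B) a bound $Q_n\le\kappa Q$ holds for the $w$-marginals.*

*Proof.* Put $B_{x,t}=\{y:P_0(B(x,y))\le t\}$. This set has $P_0$-measure $t$ whenever $t<P_0(R^d)$. Since $P\ll P_0$, the function $G_x(t)=P(B_{x,t})$ is absolutely continuous. Given $X_1=x$, the variable $W_1/n$ is a $k$th order statistic, and the density of $W_1$ on $(0,\infty)$ is
$$\frac{(n-1)_k}{n^k(k-1)!}\,G_x'(w/n)\,\big[nG_x(w/n)\big]^{k-1}\big[1-G_x(w/n)\big]^{n-r}.\tag{3.3}$$
Let $x$ be a Lebesgue point of both $g$ and $g_0$ at which both are positive. Then
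$$\int_0^t|G_x'(s)-\ell(x)|\,ds\le\int_{B_{x,t}}|g-\ell(x)g_0|=o(t).$$
So (3.3) converges locally in measure to the density of $\Gamma/\ell(x)$. Scheffé's lemma gives the first assertion.

In case (A), $G_x(t)=t$ for $t\le1$, and
$$\frac{dQ_n}{dQ}=\frac{(n-1)_k}{n^k}\,(1-w/n)_+^{n-r}e^w\le e^r .$$
This ratio differs from $1$ by at most $C(1+w^2)/n$. For $w\le\sqrt n$ this follows by expanding the logarithm, and for larger $w$ it follows from boundedness. The Cauchy–Schwarz inequality gives (3.2).

In case (B), put $t=w/n<1$. By (3.3) and Jensen's inequality, the density of $W_1$ is at most
$$Cw^{k-1}\int e^{-nG_x(t)}P_0(dx)\le Cw^{k-1}\int\frac1t\int_{B_{x,t}}e^{-w\ell(y)}P_0(dy)\,P_0(dx).$$
We have $P_0\{x:y\in B_{x,t}\}\le Ct$. For arcs this is immediate. For balls it is the argument of (Stone, 1977). Cover $R^d$ by finitely many cones with apex $y$ and angular diameter at most $\pi/3$. If $x$ lies in such a cone, then $B(x,y)$ contains all points of the cone within distance $|x-y|$ of $y$. So each cone contributes at most $t$.

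By Fubini's theorem, the density of $W_1$ is therefore at most $Cw^{k-1}\int e^{-w\ell}dP_0$. This is at most a constant times the limiting density $w^{k-1}\int\ell^{k+1}e^{-w\ell}dP_0/(k-1)!$. ∎

**COROLLARY 1.** *In cases (A) and (B), for every $\mathcal F\subset L^1(Q)$,*
$$\sqrt n\,E\|\nu_n\|_{\mathcal F}\le C\,S_n(Q_n,\mathcal F)\le8\kappa C\,S_n(Q,\mathcal F).\tag{3.4}$$

*Proof.* The first inequality is (2.12). For the second, centre the functions under $Q$, and regard $Q$ (or its marginal) as a mixture giving weight $1/\kappa$ to $Q_n$. With probability at least $1/2$, a sample of size $\kappa n$ from $Q$ contains at least $n$ draws from $Q_n$. So the expected Rademacher supremum for $n$ draws from $Q_n$ is at most $2\kappa$ times that for $n$ draws from $Q$. Symmetrization and desymmetrization each cost a factor $2$. ∎

**THEOREM 2** (Laws of large numbers). *In case (A) or (B), let $\mathcal F$ be a $Q$-Glivenko–Cantelli class whose envelope $H=\sup_{\mathcal F}|f|$ satisfies $QH<\infty$. Then $E\|\widehat Q_n-Q\|_{\mathcal F}\to0$. If $QH^2<\infty$, then*
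$$\|\widehat Q_n-Q\|_{\mathcal F}\to0\quad\text{a.s.}$$
*The exponent $2$ cannot be lowered, even for a single function in case (A).*

*Proof.* We have $S_n(Q,\mathcal F)=o(n)$. Also $\|Q_n-Q\|_{\mathcal F}\to0$, by Lemma 7 and dominated convergence. So (3.4) gives the first assertion.

Suppose $QH^2<\infty$. Then $\sum_nnQ_n(H>n)<\infty$ and $Q_nH1\{H>n\}\to0$. By the Borel–Cantelli lemma we may replace $\mathcal F$ at stage $n$ by $\mathcal F_n=\{f1\{H\le n\}:f\in\mathcal F\}$. Let $Z_n$ and $Z_n'$ be the variables of Theorem 1 for this class. Then $EZ_n'\le2S_n(Q_n,\mathcal F_n)=o(n)$.

The variable $Z_n'$ is the norm of a sum of $n$ independent compound Poisson vectors $\zeta_i$. The inequality of (de Acosta, 1981) bounds its fourth central moment by $L[(\sum E\|\zeta_i\|^2)^2+\sum E\|\zeta_i\|^4]$. Use this together with (2.13) for $\Phi(z)=(z-\varepsilon n)_+^4$. For large $n$,
$$\Pr(Z_n>2\varepsilon n)\le C_\varepsilon n^{-4}\big[n^2+n\,QH^41\{H\le n\}\big].$$
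The right side is summable, which proves almost sure convergence.

For the last assertion, take $f(w)=|w-1|^{-a}$ with $1/2<a<1$. This function lies in $L^p(Q)$ for all $p<1/a$. Choose $b\in(1/a-1,1)$ and put
$$U_m=\{u:\ |nu-1|\le m^{-1-b}\text{ for some integer }n\in[m,2m]\}.$$
For large $m$ this set has length at least $m^{-1-b}$. In a sample of size $m$, the density of $u(Y_1)$ is at least $cm$ on $U_m$. So the expected number of cells with content in $U_m$ is at least $cm^{1-b}\to\infty$. By (2.3), such a cell exists with probability tending to one.

The next $m$ observations miss this cell with conditional probability at least $(1-2/m)^m$. If they do, then $\widehat Q_nf\ge m^{a(1+b)-1}/2$ for some $n\in[m,2m]$. Hence $\limsup\widehat Q_nf=\infty$ with probability at least $e^{-2}$. ∎

We turn to the CLT. Let $\mathcal H$ be the vector space of functions $f$ with
$$\lim_{t\to\infty}\sup_nQ_nf^21\{|f|>t\}=0.$$
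By Lemma 7, $Q_nf^2\to Qf^2$ for $f\in\mathcal H$. In cases (A) and (B), $\mathcal H$ contains every member of $\mathcal F$ that lies in $L^2(Q)$.

For a set $A$ of indices, let $\widehat Q_A$ and $\nu_A$ be defined as in (3.1) from the subsample $(X_i)_{i\in A}$, with $|A|$ in place of $n$. Put
$$f_x(w)=f(x,w/\ell(x)),\qquad\alpha(h)=E\big[(k+1-\Gamma)h(\Gamma)\big].$$

The next lemma uses the martingale method of (Penrose and Yukich, 2001). Under their stronger assumptions, its variance formula is that of (Baryshnikov *et al.*, 2009). Subsamples are included for use in Section 4.

**LEMMA 8.** *Divide $\{1,\ldots,n\}$ into a fixed number of blocks whose relative sizes converge. Let $A_1,\ldots,A_p$ be fixed unions of blocks with positive limiting relative sizes, and let $f_1,\ldots,f_p\in\mathcal H$. Then $(\nu_{A_l}f_l)_{l\le p}$ converges in law to a centred normal vector, and the covariances converge. The limit depends on the block sizes only through their limiting proportions.*

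*Let $\sigma_0^2(h)$ be the limit of $\operatorname{Var}\nu_nh$ when $h=h(w)$ and $P=P_0$ is uniform on the unit cube. Then in general, for $f\in\mathcal H$,*
$$\sigma^2(f):=\lim_n\operatorname{Var}\nu_nf=E\sigma_0^2(f_X)+\operatorname{Var}\alpha(f_X).\tag{3.5}$$

*Proof.* Given $f\in\mathcal H$ and $\varepsilon>0$, choose a continuous $\varphi$ with compact support in $R^d\times(0,\infty)$ such that
$$Q\big[f(x,w)-\varphi(x,w/g_0(x))\big]^2<\varepsilon .$$
Write $|B|$ for Lebesgue measure, and set $\varphi(x,\infty)=0$. By Lebesgue differentiation, $W_1/g_0(X_1)-n|B(Y_1)|\to0$ in probability. Hence
$$\limsup_nE\big[f(X_1,W_1)-\varphi(X_1,n|B(Y_1)|)\big]^2\le\varepsilon .$$
By (2.3) and the Cramér–Wold device, it is therefore enough to treat $n^{-1/2}(T-ET)$, where
$$T=\sum_{l=1}^p\sum_{i\in A_l}\varphi_l\big(X_i,n|B_i^l|\big).$$
Here the $\varphi_l$ are continuous with compact support, and $B_i^l$ is the cell of $X_i$ in the subsample $A_l$. We may take the blocks to be consecutive.

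Delete the $j$th observation, and let $\Delta_j(z)$ be the change in $T$ when it is inserted again at $z$. By Lemma 1, $|\Delta_j(z)|\le C$. Large cells contribute nothing to $T$, so $\Delta_j(z)$ depends only on the observations within distance $Cn^{-1/d}$ of $z$. Put $\psi_j(z)=E_{j-1}\Delta_j(z)$. The martingale differences of $T$ are $\psi_j(X_j)-P\psi_j$. They are bounded, with conditional variances $P\psi_j^2-(P\psi_j)^2$.

Let $j=\lceil sn\rceil$, where $s\in(0,1)$ is not a limiting block boundary, and let $z$ be a Lebesgue point of $g$. Label the points $n^{1/d}(X_i-z)$, $i\ne j$, by their block and by whether $i<j$. On each bounded set they converge in total variation to independent homogeneous Poisson processes. It follows that $E\psi_j(z)$ converges. So does $E\psi_j(z)^2$, which is the mean product of two copies of $\Delta_j(z)$ with a common past and independent futures. By bounded convergence, $EP\psi_j$ and $EP\psi_j^2$ converge.

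For $q=1,2$, changing one observation changes $\int_{\{g\le t\}}\psi_j^q\,dP$ by at most $Ct/n$. By the Efron–Stein inequality, this integral has variance $O(1/n)$. The integral over $\{g>t\}$ is at most $CP(g>t)$ in absolute value, which is small for large $t$. Thus the conditional variance converges in $L^1$ to a constant $v(s)$. By bounded convergence in $s$, the average of the conditional variances converges in $L^1$ to $\int_0^1v(s)\,ds$. The martingale CLT gives the first part of the lemma.

For (3.5), take one block and $f(x,w)=\varphi(x,w/g_0(x))$. Rescale the limiting Poisson process at $z$ to unit intensity. A cell of volume $w$ then contributes $f_z(w)$. Hence $\lim E\psi_j(z)^2=\tau(s,f_z)$, for a functional $\tau$ that does not depend on $P$ or $P_0$.

Also $\lim E\psi_j(z)=\alpha(f_z)$, by the Mecke formula. Indeed, the cell of the inserted point contributes $Ef_z(\Gamma)$, the other new cells contribute $kEf_z(\Gamma)$, and the destroyed cells contribute $-E\,\Gamma f_z(\Gamma)$. Therefore
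$$\sigma^2(f)=E\int_0^1\tau(s,f_X)\,ds-\big(E\alpha(f_X)\big)^2 .$$
For the uniform law this reads $\sigma_0^2(h)=\int_0^1\tau(s,h)\,ds-\alpha(h)^2$. Substitution gives (3.5) for these $f$. Both sides of (3.5) are squares of seminorms and, by (2.3), are at most $CQf^2$. So the identity extends to $\mathcal H$. ∎

For arcs with $k=1$, the classical formula of (Le Cam, 1958) is
$$\sigma_0^2(h)=\operatorname{Var}h(\Gamma)-\operatorname{Cov}(h(\Gamma),\Gamma)^2.\tag{3.6}$$

To cover arbitrary likelihood ratios we add a third case.

**(C)** $\mathcal F$ has an envelope $H\in\mathcal H$ and satisfies Pollard's uniform entropy condition
$$\int_0^1\sup_\mu\sqrt{\log N\big(\varepsilon\|H\|_{L^2(\mu)},\mathcal F,L^2(\mu)\big)}\,d\varepsilon<\infty .$$

Here $N$ is the covering number and $\mu$ ranges over finitely supported laws. Every uniformly bounded VC class satisfies (C), whatever $g$ and $g_0$ may be.

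**THEOREM 3** (Central limit theorem). *Suppose that $\mathcal F$ is $Q$-Donsker and (A) or (B) holds, or else that (C) holds. Then $\nu_n$ converges in law in $\ell^\infty(\mathcal F)$ to a tight centred Gaussian process $\mathbb G$, whose covariance is obtained from (3.5) by polarization. In case (A), $\sqrt n(\widehat Q_n-Q)$ has the same limit.*

*Proof.* Lemma 8 gives finite-dimensional convergence. In each case $\mathcal F$ is totally bounded for the standard deviation semimetric of $Q$. Put
$$\mathcal F_\delta=\{f-f':\ f,f'\in\mathcal F,\ \operatorname{Var}_Q(f-f')<\delta^2\}.$$
By Theorem 1, asymptotic equicontinuity follows from
$$\lim_{\delta\to0}\limsup_nn^{-1/2}S_n(Q_n,\mathcal F_\delta)=0.\tag{3.7}$$

For a $Q$-Donsker class, (3.7) holds with $Q$ in place of $Q_n$ (van der Vaart and Wellner, 1996, Corollary 2.3.12). In cases (A) and (B) it then follows from (3.4).

In case (C), the i.i.d. empirical process is asymptotically equicontinuous uniformly over the laws $Q_n$, and its supremum is bounded in $L^2$ (ibid., Theorems 2.8.2, 2.8.3 and 2.14.1). Moreover $\int(1+H^2)\,d|Q_n-Q|\to0$. So the standard deviation semimetrics of $Q_n$ converge to that of $Q$, uniformly on $\mathcal F$. This gives (3.7).

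The last assertion follows from (3.2). ∎

For classical spacings the Donsker condition is also necessary, once affine functions are removed.

**THEOREM 4.** *Consider arcs with $k=1$ and $P=P_0$. Let $Q$ denote the standard exponential law, and let $\mathcal F\subset L^2(Q)$ consist of functions of $w$. Let $\pi f$ be the residual of $f$ after orthogonal projection on $1$ and $w$. Then $\nu_n$ converges in law to a tight limit in $\ell^\infty(\mathcal F)$ if and only if $\pi\mathcal F$ is $Q$-Donsker.*

*Proof.* Since $\sum W_i=n$, we have $\nu_nf=\nu_n\pi f$. Sufficiency follows from Theorem 3.

Conversely, suppose there is a tight limit. By Lemma 8 and (3.6), it is Gaussian with variance $Q(\pi f)^2$. Hence $\pi\mathcal F$ is totally bounded in $L^2(Q)$, and $\nu_n$ is asymptotically equicontinuous for this distance. Let $\mathcal G_\delta$ be the set of differences of elements of $\pi\mathcal F$ with norm less than $\delta$. Take $n=2m$. By (3.2), for every $\varepsilon>0$,
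$$\lim_{\delta\to0}\limsup_m\,p_{m,\delta}=0,\qquad p_{m,\delta}:=\Pr\Big\{\Big\|\sum_{i\le n}f(W_i)\Big\|_{\mathcal G_\delta}>\varepsilon\sqrt m\Big\}.\tag{3.8}$$

List the $W_i$ cyclically, so that they are uniform on the simplex with sum $n$. Let $\chi_l$ be the gamma density with shape $l$. For a uniform point of the simplex with $l$ coordinates and sum $s$, any $j<l$ coordinates have density
$$\chi_{l-j}(s-w_1-\cdots-w_j)/\chi_l(s)$$
with respect to $Q^j$. By Stirling's formula, $\chi_l\le Cl^{-1/2}$, and $\chi_l(s)\ge c_Kl^{-1/2}$ when $|s-l|\le K\sqrt l$ and $l$ is large.

Let $\Omega_K=\{|W_1+\cdots+W_m-m|\le K\sqrt m\}$. For large $m$ these bounds have two consequences on $\Omega_K$. First, the density of $(W_1,\ldots,W_m)$ with respect to $Q^m$ is at least $c_K$. Second, given $W_1,\ldots,W_m$, each half of the remaining coordinates has density at most $C_K$ with respect to the product law. In particular,
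$$E\Big[\Big(\sum_{i>m}f(W_i)\Big)^2\,\Big|\,W_1,\ldots,W_m\Big]\le C_Km\delta^2,\qquad f\in\mathcal G_\delta .$$

Suppose that $\Omega_K$ occurs and that $|\sum_{i\le m}f(W_i)|>2\varepsilon\sqrt m$ for some $f\in\mathcal G_\delta$. Choose the first such $f$. For small $\delta$, Chebyshev's inequality shows that the event in (3.8) then has conditional probability at least $1/2$. So for independent exponential variables $\xi_i$,
$$\Pr\Big\{\Big\|\sum_{i\le m}f(\xi_i)\Big\|_{\mathcal G_\delta}>2\varepsilon\sqrt m\Big\}\le K^{-2}+2c_K^{-1}p_{m,\delta}.$$
Let $m\to\infty$, then $\delta\to0$, then $K\to\infty$. The i.i.d. process is asymptotically equicontinuous on the totally bounded class $\pi\mathcal F$, so this class is Donsker. ∎

## 4. BOOTSTRAPPING BY COMPLEMENTARY HALVES

Resampling with replacement creates ties and so distorts the spacings. Jammalamadaka and Qin (1995) avoid this by resampling the spacings themselves and renormalizing, which imitates the exponential representation of uniform spacings. For related statistics, the $m$ out of $n$ bootstrap (Dette and Kroll, 2023) and the smoothed bootstrap (Roycraft *et al.*, 2023) are available, at the price of a tuning parameter.

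We use differences between complementary half-samples, a device known in variance estimation (McCarthy, 1969; Nadeau and Bengio, 2003). Put $m=\lfloor n/2\rfloor$. Choose disjoint subsets $A_1,A_2$ of $\{1,\ldots,n\}$, each of size $m$, uniformly at random and independently of the data. Recompute the spacings within each subset, and set
$$\nu_n^*=\sqrt{m/2}\,\big(\widehat Q_{A_1}-\widehat Q_{A_2}\big).\tag{4.1}$$
This requires no knowledge of $P$. Let $E^*$ denote the average over the split. Let $BL_1$ be the set of functions on $\ell^\infty(\mathcal F)$ bounded by $1$ and with Lipschitz constant at most $1$.

**THEOREM 5.** *Under the assumptions of Theorem 3,*
$$\sup_{\Psi\in BL_1}\big|E^*\Psi(\nu_n^*)-E\Psi(\mathbb G)\big|\to0\quad\text{in outer probability.}\tag{4.2}$$

*Proof.* The centring terms cancel, so $\nu_n^*=(\nu_{A_1}-\nu_{A_2})/\sqrt2$. Unconditionally, $\nu_{A_1}$ and $\nu_{A_2}$ are independent copies of $\nu_m$. By Theorem 3 and (3.7), $\nu_n^*$ converges unconditionally to $\mathbb G$, and
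$$\lim_{\delta\to0}\limsup_nE\|\nu_n^*\|_{\mathcal F_\delta}=0.\tag{4.3}$$

To obtain conditional convergence we use the two-copy criterion of (Hoeffding, 1952). Let $(A_3,A_4)$ be a second, independent split of the same data, giving $\nu_n^{**}$. The two splits divide the indices into nine blocks. The four blocks $A_i\cap A_j$, with $i\in\{1,2\}$ and $j\in\{3,4\}$, have relative sizes tending to $1/4$ a.s. Each of the others contains at most one index.

Condition on the splits and apply Lemma 8. The finite-dimensional distributions of $\nu_{A_1},\ldots,\nu_{A_4}$ have a jointly normal limit. The limiting covariance of $\nu_{A_i}f$ and $\nu_{A_j}f'$ is the same for the four pairs $(i,j)$ above, because the limiting proportions are the same. These four terms cancel in the covariance of $\nu_n^*f$ and $\nu_n^{**}f'$. Thus the finite-dimensional distributions of $(\nu_n^*,\nu_n^{**})$ converge to those of two independent copies of $\mathbb G$.

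Consequently, if $\Psi$ is a bounded continuous function of finitely many coordinates,
$$E\big[E^*\Psi(\nu_n^*)\big]\to E\Psi(\mathbb G),\qquad E\big[(E^*\Psi(\nu_n^*))^2\big]=E\big[\Psi(\nu_n^*)\Psi(\nu_n^{**})\big]\to\big(E\Psi(\mathbb G)\big)^2 .$$
So the conditional finite-dimensional distributions converge weakly in probability. This is (4.2) for finite $\mathcal F$.

In general, replace each $f$ by a nearest point of a finite $\delta$-net of $\mathcal F$. This changes the left side of (4.2) by at most $E^*\|\nu_n^*\|_{\mathcal F_\delta}+E\|\mathbb G\|_{\mathcal F_\delta}$. Now (4.3) and the uniform continuity of the paths of $\mathbb G$ complete the proof. ∎

If the law of $\|\mathbb G\|_{\mathcal F}$ is continuous, the quantiles of $\|\nu_n^*\|_{\mathcal F}$ therefore give asymptotically exact simultaneous confidence bands for $Q_nf$, $f\in\mathcal F$. In case (A) they give critical values for the test of fit based on $\sqrt n\,\|\widehat Q_n-Q\|_{\mathcal F}$. Under alternatives, a band for $Q$ itself also requires $\|Q_n-Q\|_{\mathcal F}=o(n^{-1/2})$. This is a question of bias, which we have not treated.
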